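# Placing Service Components in Metric Networks Within a Factor Below Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-Component Multi-Site Placement Problem ($k$-CMSP), each of $n$ sites hosts one of $k$ components and fetches every other component from its nearest holder. The goal is to minimize the total distance. For metric distances, Leblet, Li, Simon and Yuan obtained the approximation ratio $\frac32k-\frac52$, and the best later ratio we know of is 3. We prove three results for metric distances and any fixed $\varepsilon>0$. First, a deterministic polynomial-time algorithm has ratio $2-\frac1{4(k-1)}+\varepsilon$ for every $k\ge2$. Second, a randomized polynomial-time algorithm has expected ratio $1+2/e+\varepsilon$ once $k$ exceeds a constant depending on $\varepsilon$. Together they give expected ratio $2-c$ for all $k$, where $c>0$ is a very small absolute constant. Third, for suitable large constant $k$, the ratio $1+1/e-\varepsilon$ is NP-hard to achieve. The second algorithm also applies when clients are separate from sites, and in that version its constant $1+2/e$ is optimal unless P = NP.

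*Keywords:* component placement, network locality, approximation algorithm, facility location, price of anarchy

## 1. Introduction

A service that is too large for one data-center is commonly cut into components, which are then replicated over many sites. Every site answers requests and must fetch the components it lacks, so the placement determines the traffic. Leblet, Li, Simon and Yuan [1] modeled this situation as $k$-CMSP. Each site hosts exactly one component, and the cost is the sum, over all sites and components, of the distance to the nearest holder. Their main theorem gives, for metric distances and $k\ge3$, an allocation of cost at most $(\frac32k-\frac52)\,\mathrm{LB}$. Here LB is the optimum of their linear relaxation.

We improve this guarantee, using the same lower bound and no extra storage. We also consider the *client version*, in which the cost is summed over a given set of clients instead of over the sites. Distances are metric throughout, and $\varepsilon>0$ is fixed.

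Our first algorithm is deterministic and runs in time $n^{O(1/\varepsilon^2)}$ times a polynomial in the input length. For $k$-CMSP with any $k\ge2$, its cost is at most
$$\Big(2-\frac1{4(k-1)}+\varepsilon\Big)\mathrm{LB}$$
(Theorem 4). The analysis uses the fact that every client is also a site: a site that is badly served turns out to be a useful supplier for its neighbors.

Our second algorithm is randomized. For $k\ge k_0(\varepsilon)$, its expected cost is at most
$$(1+2/e+\varepsilon)\,\mathrm{LB},\qquad 1+2/e\approx1.736,$$
even in the client version (Theorem 10). It turns a recent rounding theorem for facility location, which produces one good set of facilities, into a procedure that produces $k$ disjoint sets. Our bound on $k_0(\varepsilon)$ is doubly exponential in a power of $1/\varepsilon$. The two algorithms together give a ratio bounded away from 2 for all $k$ (Corollary 11).

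On the negative side, we prove hardness $1+1/e-\varepsilon$ for $k$-CMSP and $1+2/e-\varepsilon$ for the client version, both for arbitrarily large constant $k$ (Theorem 1). The second algorithm is therefore asymptotically optimal for the client version. For $k$-CMSP itself a gap remains.

## 2. Related Works

The closest work concerns the rule by which a site switches to the component farthest from it. Ko and Rubenstein [2] introduced this rule and proved a factor-3 bound on the distance to each component. Its stable states are the Nash equilibria of a selfish replication game. Gopalakrishnan et al. [3] showed that computing one belongs to PLS, and we know of no polynomial-time method. Etesami and Başar [4] bounded the price of anarchy by 3, gave a lower bound of 2 in the limit, and computed approximate equilibria in quasi-polynomial time. Etesami [5] gave a polynomial-time 3-approximation for the optimization problem, and an inapproximability factor $1+\Omega(1/k^2)$. Section 4 uses the rule of [2], a lexicographic potential of the kind used for this game in [3, 4], and the shifting technique [6]. Our contribution there is the bound below 2 and a rounding of distances that makes the process polynomial.

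The client version is the $k$-product facility location problem without opening costs, for which [1] reports the ratio $\frac32k-1$. Both versions are special cases of metric data placement. That problem has ratio 10 by Baev, Rajaraman and Swamy [7] and, more recently, $1+2e$ by Etesami [8].

Building on the iterative rounding of Byrka et al. [9], OpenAI [10] obtained the ratio $1+2/e+\varepsilon$ for metric $k$-median. Hajiaghayi, Mahdian and Mirrokni [11] gave the facility location form of that rounding, which we use as a black box. Our treatment of nearly complete clusters borrows the bundles and the exchange estimate of [10, Section 3]. The new task in Section 5 is to keep the $k$ sets disjoint with almost no loss.

Our hardness proof adapts Feige's coverage reduction [12]. Starting from 3-coloring, so as to obtain a partition into covers, is an idea of Feige et al. [13], also used by Khot et al. [14].

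## 3. Problem Analysis

An instance has a set $\mathcal V$ of $n\ge k$ sites and a finite set $J$ of clients. They lie in a common metric space with rational distance $d$, and distinct points may be at distance zero. In $k$-CMSP, $J=\mathcal V$.

An allocation is a map $\varphi:\mathcal V\to\{1,\dots,k\}$. Let $d_\varphi(v,c)$ be the distance from $v$ to the nearest holder of $c$, or $\infty$ if there is none. We write
$$\mathrm{cost}_\varphi(v)=\sum_{c=1}^k d_\varphi(v,c),\qquad \mathrm{cost}(\varphi)=\sum_{v\in J}\mathrm{cost}_\varphi(v).$$

### 3.1. Hardness of Approximation

We use two known facts.

- For some $\gamma>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic [13].
- If a two-prover game has bounded answer sets and value bounded away from 1, the value of its $\ell$-fold parallel repetition is at most $2^{-\Omega(\ell)}$ [15].

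**Theorem 1.** *Let $\varepsilon>0$, let $\ell$ be a sufficiently large constant, and let $k=6^\ell$. It is NP-hard to approximate metric $k$-CMSP within $1+1/e-\varepsilon$, and the metric client version within $1+2/e-\varepsilon$.*

PROOF. Given a 5-regular graph, choose a random vertex and a random edge at it. One prover colors the vertex, and the other gives two distinct colors to the ends of the edge. They win if they agree on the vertex. In a no-instance the value is at most $1-\gamma/2$, so the $\ell$-fold repetition has value at most $\nu=2^{-\Omega(\ell)}$.

Below, $x$ denotes an $\ell$-tuple of vertices and $f$ an $\ell$-tuple of edges. Let $F$ be the set of pairs $(f,a)$, where $a$ is one of the $k$ answers to $f$. If $f$ is incident to $x$ in every coordinate, $a$ induces an answer $a|_x\in\{1,2,3\}^\ell$.

Fix an integer $q$. Let $J$ consist of all tuples $(x,f_1,\dots,f_q,h)$, where each $f_i$ is incident to $x$ and $h:\{1,2,3\}^\ell\to\{1,\dots,q\}$. Such a tuple is *adjacent* to $(f_i,a)$ whenever $h(a|_x)=i$. A subset of $F$ *covers* the tuples adjacent to it.

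Suppose the graph has a proper 3-coloring. Permuting the colors independently in each coordinate gives $k$ perfect strategies. Each answer to each $f$ occurs in exactly one of them, so they partition $F$ into $k$ classes. Each class covers every tuple, through the index $i$ that $h$ assigns to the strategy's coloring of $x$.

Now take a no-instance and any set $S\subseteq F$. For a uniformly random tuple, put
$$A_i=\{a|_x:(f_i,a)\in S\},\qquad Y=\sum_{i=1}^q|\{a:(f_i,a)\in S\}|.$$
If the $A_i$ are pairwise disjoint, the probability over $h$ that the tuple is uncovered is at least $(1-1/q)^Y$.

Consider the following strategy. The edge prover gives a random answer listed in $S$ for its question. The vertex prover picks a random $f'$ incident to $x$ and restricts a random answer listed for $f'$. For any $H\ge1$ and $i\ne j$, they win with probability at least $H^{-2}\Pr[Y\le H,\ A_i\cap A_j\ne\emptyset]$. Hence $S$ leaves uncovered a fraction of $J$ that is at least
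$$\mathbb E\,(1-1/q)^Y-e^{-H/q}-q^2H^2\nu .$$

Averaged over the classes of any partition of $F$ into $k$ classes, $Y$ has mean $q$. By convexity, the first term then averages to at least $(1-1/q)^q$. Given $\eta>0$, choose $q$, then $H$, then $\ell$ large enough. The average uncovered fraction is then at least $1/e-\eta$, and $k\ge1/\eta$.

For the client version, take sites $F$ and clients $J$. Use distance 1 for adjacent pairs, 3 for other site–client pairs, and 2 within each side. This is a metric. The optimum is $k|J|$ in a yes-instance and at least $(1+2/e-2\eta)k|J|$ in a no-instance.

For $k$-CMSP, replicate all tuples equally until $|F|\le\eta|J|$, and take sites $F\cup J$. Use distance 1 for adjacent pairs and 2 for all other pairs. A yes-instance costs at most $(1+2\eta)k|J|$. In a no-instance, the component hosted by a tuple saves that tuple at most 2, so the cost is at least
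$$(1+1/e-\eta)k|J|-2|J|\ge(1+1/e-3\eta)k|J|.$$
Taking $\eta$ small proves both claims. □

### 3.2. The Fractional Bound

For a point $v$, let $N(v)$ be a list of its $k$ nearest sites in nondecreasing order of distance, starting with $v$ if $v$ is a site. Define
$$R(v)=\max_{u\in N(v)}d(v,u),\qquad L(v)=\sum_{u\in N(v)}d(v,u),\qquad \mathrm{LB}=\sum_{v\in J}L(v).$$
The $k$ components occupy $k$ distinct sites, so every allocation costs at least LB. For $k$-CMSP, LB is the fractional optimum of [1, Lemma 2]. We often use the inequality $|R(v)-R(v')|\le d(v,v')$.

## 4. Approximation Algorithm for Any Number of Components

In this section $J=\mathcal V$. Given an allocation, let $m(u)=\max_c d_\varphi(u,c)$. Let $\tau(u)$ be the distance from $u$ to the nearest other site holding $\varphi(u)$, or $\infty$ if there is none.

Let $g$ be a nondecreasing real function on $[0,\infty)$ with $g(x)\ge x$, and put $\Delta(x)=g(x)-x$. A site $u$ is *unstable* if $\tau(u)<\infty$ and $m(u)>g(\tau(u))$. An allocation without unstable sites is *$g$-stable*.

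The algorithm uses the following functions. Fix an integer $p\ge2$. For $i\in\{0,\dots,p-1\}$, let $G_i$ consist of 0 and the numbers
$$2^j(1+l/p),\qquad j\in\mathbb Z,\quad l\in\{0,\dots,p-1\},$$
where only $l=0$ is allowed when $j\equiv i\pmod p$. Let $g_i(x)$ be the least element of $G_i$ that is at least $x$.

**Algorithm 1.**

1. For each $i\in\{0,\dots,p-1\}$, set $g=g_i$, start from any allocation, and perform step 2.
2. While an unstable site exists, take one with least $\tau(u)$ and give it a component $c$ with $d_\varphi(u,c)=m(u)$.
3. Return the cheapest of the $p$ resulting allocations.

We first bound the cost of a stable allocation.

**Lemma 2.** *Every $g$-stable allocation satisfies*
$$\mathrm{cost}(\varphi)\le\sum_{u\in\mathcal V}\Big[\sum_{w\in N(u)}g\big(2d(u,w)\big)-\tfrac14R(u)+\Delta\big(\tfrac32R(u)\big)+\Delta\big(2R(u)\big)\Big].$$

PROOF. Stability gives the implication
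$$u\ne u',\quad\varphi(u)=\varphi(u'),\quad d(u,u')\le x\quad\Longrightarrow\quad m(u)\le g(x).\tag{1}$$
In particular every component is used, because otherwise two sites would share a component while $m$ is infinite.

Call $w\in N(v)$ *repeated* for $v$ if an earlier site of $N(v)$ holds the same component, and *first* otherwise. Define the transfer
$$\theta(v,w)=\max\{0,\ m(v)-g(2d(v,w))\}$$
if $w$ is repeated for $v$, and put $\theta(v,w)=0$ for all other pairs.

*Claim. If $\theta(v,w)>0$, then $v$ is the unique holder of $\varphi(v)$ nearest to $w$, and*
$$d(v,w)+\theta(v,w)\le m(w)\le g(2d(v,w)).\tag{2}$$

Another holder at least as close to $w$ would be within $2d(v,w)$ of $v$, and (1) would give $\theta(v,w)=0$. The first inequality in (2) follows from $m(v)\le d(v,w)+m(w)$ and $g(x)\ge x$. The second follows from (1), because $w$ is repeated for $v$. This proves the claim.

Now put
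$$F(u)=\mathrm{cost}_\varphi(u)+\sum_v\theta(v,u)-\sum_w\theta(u,w).$$
The transfers cancel in the sum over $u$, so $\sum_uF(u)=\mathrm{cost}(\varphi)$. Fix $u$, and for each component $c$ let
$$\pi(c)=d_\varphi(u,c)+\sum_{v:\,\varphi(v)=c}\theta(v,u).$$
By the claim, at most one transfer in this sum is positive, and $\pi(c)\le m(u)$.

The number of components absent from $N(u)$ equals the number of sites repeated for $u$. Therefore $F(u)\le\sum_{w\in N(u)}b(w)$, where
$$b(w)=\begin{cases}\pi(\varphi(w))=d(u,w)+\theta(w,u)&\text{if $w$ is first for $u$,}\\ m(u)-\theta(u,w)&\text{if $w$ is repeated for $u$.}\end{cases}$$
The equality in the first line holds because a first site is a nearest holder of its component. By (2) and the definition of $\theta$, in both cases
$$b(w)\le\min\{m(u),\ g(2d(u,w))\}.$$

Write $r=R(u)$. It remains to find one $w\in N(u)$ with
$$b(w)\le g(2d(u,w))-r/4+\Delta(3r/2)+\Delta(2r).\tag{3}$$
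If $m(u)\le r/4+g(3r/2)$, the last site of $N(u)$ has $b(w)\le 7r/4+\Delta(3r/2)$, which gives (3).

Suppose instead that $m(u)>r/4+g(3r/2)$. Then $m(u)>r$, so some component is absent from $N(u)$ and another occurs twice. Let $w$ be the first site holding the latter, and put $a=d(u,w)$. By (1), $m(w)\le g(a+r)\le g(2r)$. Hence $m(u)\le a+g(a+r)$, which forces $a>r/4$. There are two cases.

- If $\theta(w,u)=0$, then $b(w)=a\le 2a-r/4$.
- If $\theta(w,u)>0$, then (2) gives $m(u)\le g(2a)$, which forces $a>3r/4$. Thus
$$b(w)=a+m(w)-g(2a)\le 2r-a+\Delta(2r)\le 2a-r/4+\Delta(2r).$$

In both cases (3) holds. □

The gaps in $G_i$ are what make the process terminate quickly.

**Lemma 3.** *For each $i$, step 2 of Algorithm 1 makes at most $n^{2p^2+2}$ moves.*

PROOF. Divide $G_i$ into *blocks*: the set $\{0\}$ and the sets $G_i\cap[2^{j+1},2^{j+p}]$ for $j\equiv i\pmod p$. Each block has at most $p^2$ elements. Each element is at least twice every element of an earlier block.

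The *level* of two sites $u,u'$ holding the same component is $g(d(u,u'))$. Consider a move by $u$, and put $\rho=g(\tau(u))$. The move destroys at least one pair of level $\rho$ and none of lower level. All pairs it creates have level greater than $\rho$.

Let $w$ be a site for which, after the move, $g(\tau(w))$ lies in an earlier block than $\rho$. Pairs of such levels are unaffected by the move. So $w\ne u$, and $\tau(w)$ has not changed. By the choice of $u$, before the move we had $m(w)\le g(\tau(w))\le\rho/2$.

If $d(u,w)\le m(w)$, then $m(u)\le2m(w)\le\rho$, contradicting the instability of $u$. Hence $u$ was not a nearest holder for $w$, and $w$ remains stable. It follows that the moves never return to an earlier block.

Within one block, list the numbers of pairs at each level, lowest level first. Every move decreases this vector lexicographically, so the block accounts for at most $n^{2p^2}$ moves. At most $n^2$ blocks contain the rounded distance of two sites. □

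**Theorem 4.** *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm returns, for every metric $k$-CMSP instance with $k\ge2$, an allocation of cost at most*
$$\Big(2-\frac1{4(k-1)}+\varepsilon\Big)\mathrm{LB}.$$

PROOF. For each $x$, we have $g_i(x)\le(1+1/p)x$ for all but at most one $i$, and $g_i(x)\le2x$ for every $i$. So $g_i(x)-x$ averages to at most $2x/p$. Averaging Lemma 2 over $i$ shows that the output costs at most
$$2\,\mathrm{LB}-\frac14\sum_uR(u)+\frac2p\Big(2\,\mathrm{LB}+\frac72\sum_uR(u)\Big).$$
Since $R(u)\le L(u)\le(k-1)R(u)$, this is at most $\big(2-\frac1{4(k-1)}+\frac{11}p\big)\mathrm{LB}$. Take $p=\max\{2,\lceil11/\varepsilon\rceil\}$ and apply Lemma 3. □

Lemma 2 also applies to the game in which each site minimizes its own cost. An allocation using all components is a Nash equilibrium exactly when it is $g$-stable for $g(x)=x$. The price of anarchy is therefore at most $2-\frac1{4(k-1)}$, which improves the bound 3 of [4].

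The limit 2 is tight. Take the complete bipartite graph with sides of sizes $k-1$ and $n-k+1$, where $k\ge3$. Give component 1 to the whole small side and use all the other components on the large side. This is an equilibrium in which each site of the large side pays $2k-3$. Those sites pay $k-1$ if the small side holds $1,\dots,k-1$ and the large side holds $k$. As $n\to\infty$, the ratio tends to $2-\frac1{k-1}$.

## 5. Approximation Algorithm for Many Components

We now allow an arbitrary client set $J$. Assume that $1/\varepsilon$ is an integer and at least 20. Put $\beta=1+2/e$ and fix a rational $\beta'\in(\beta,\beta+\varepsilon]$.

The algorithm has three stages. It first places the components one at a time. It then reassigns clusters that contain almost $k$ sites. Finally, it repairs the regions that are far from some component. We begin with the last stage, because it allows us to truncate distances in the other two.

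### 5.1. Truncated Costs

Scan the clients in nondecreasing order of $R$. Make $z$ an *anchor* unless an earlier anchor lies within $4R(z)/\varepsilon$ of it. Distinct anchors satisfy
$$d(z,z')>\tfrac4\varepsilon\max\{R(z),R(z')\}.\tag{4}$$
For any point $x$, let $\Lambda(x)$ be the minimum of $d(x,z)+3R(z)/\varepsilon$ over all anchors $z$. The function $\Lambda$ is 1-Lipschitz, and every client satisfies
$$R(v)\le\Lambda(v)\le7R(v)/\varepsilon.\tag{5}$$
For a possibly partial allocation $\psi$, define the truncated cost
$$\mathrm{tr}_\psi(v)=\sum_{c=1}^k\min\{d_\psi(v,c),\Lambda(v)\}.$$

**Lemma 5.** *From any allocation $\psi$, one can compute in polynomial time an allocation $\varphi$ with $\mathrm{cost}_\varphi(v)\le(1+3\varepsilon)\,\mathrm{tr}_\psi(v)$ for every client $v$.*

PROOF. Call $c$ *remote* at an anchor $z$ if $d_\psi(z,c)>3R(z)/\varepsilon$. Let $q_z$ be the number of such components. In $N(z)$, keep one holder of each component present there. The remaining sites of $N(z)$ are as numerous as the absent components, so we can give the remote components to $q_z$ of them. Do this at every anchor to obtain $\varphi$.

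By (4), the ball of radius $3R(z)/\varepsilon$ about $z$ meets no set $N(z')$ with $z'\ne z$. So the changes are compatible, and afterwards this ball contains every component. Hence $d_\varphi(v,c)\le\Lambda(v)$ for all $v$ and $c$.

Fix $v$, and call an anchor $z$ *close* if $d(v,z)<R(z)/\varepsilon$. By (4), at most one anchor is close. For each $c$ with $d_\psi(v,c)<\Lambda(v)$, fix a nearest holder $u$ under $\psi$. If $u$ was changed, it lies in some $N(z)$, and $d_\varphi(v,c)\le d(v,u)+2R(z)$.

If $z$ is not close, then $d(v,u)\ge(1/\varepsilon-1)R(z)$. The new distance is then at most $(1+3\varepsilon)d(v,u)$.

A close anchor $z$ affects at most $q_z$ components in this way, with total loss at most $2q_zR(z)$. By (4), $\Lambda(v)\ge3R(z)/\varepsilon$. So each of the $q_z$ components remote at $z$ contributed at least $2R(z)/\varepsilon$ to $\mathrm{tr}_\psi(v)$. Each now costs at most $(1/\varepsilon+1)R(z)$. These savings cover the loss. □

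### 5.2. Placing One Component at a Time

The following is the external rounding result that we need.

**Theorem 6** ([11, Theorem 4.1], building on [10]). *Let facilities and clients lie in a finite rational metric space, with shared locations allowed, and let $f_i\ge0$ be rational opening costs. Let $(x,y)$ be rational, with $\sum_ix_{iv}=1$ and $0\le x_{iv}\le y_i\le1$. Put $D=\sum_{i,v}x_{iv}d(i,v)$. One can compute in polynomial time a nonempty set $S$ of facilities such that*
$$\sum_{i\in S}f_i+\sum_vd(v,S)\le\sum_if_iy_i+\beta D.$$

The duality argument of Carr and Vempala [16] turns this into a distribution.

**Lemma 7.** *Given $(x,y)$ as above, one can sample in polynomial time a set $S$ with $\Pr[i\in S]=y_i$ for every $i$ and $\mathbb E\sum_vd(v,S)\le\beta'D$.*

PROOF. It suffices to find an explicit distribution with marginals $p_i\le y_i$. An absent facility with $p_i<y_i$ can then be added with probability $(y_i-p_i)/(1-p_i)$.

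If $D=0$, each location containing a client carries $y$-mass at least 1. Open one facility there, with probability proportional to $y$.

If $D>0$, consider the following system in $(f,\zeta)$:
$$f\ge0,\qquad \zeta-\sum_iy_if_i\ge\beta'D,\qquad \zeta\le\sum_{i\in S}f_i+\sum_vd(v,S)\quad\text{for all }S\ne\emptyset.$$
For any point satisfying the first two conditions, Theorem 6 finds a violated constraint of the third kind. The ellipsoid method therefore finds polynomially many sets $S$ whose constraints already make the system infeasible.

Subject to these constraints and $f\ge0$, the maximum of $\zeta-\sum_iy_if_i$ is below $\beta'D$. The dual program minimizes the expected connection cost over distributions on these sets with marginals at most $y$. Solving it gives the required distribution. □

Lemma 7 does not control correlations, so a single set could use up a whole neighborhood. We prevent this by offering it only a random sample of the free sites.

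**Lemma 8.** *Let $T\ge2$ be an integer, let $k\ge2T^8$, and let $J'\subseteq J$. One can sample in polynomial time a partial allocation $\chi$ such that any two given sites receive the same component with probability at most $T^4/k$, and*
$$\mathbb E\sum_{v\in J'}\mathrm{tr}_\chi(v)\le\sum_{v\in J'}\Big(\beta'L(v)+\frac{4k\Lambda(v)}T\Big).$$

PROOF. Add a dummy facility $\bot$ and define
$$d'(x,\bot)=\Lambda(x),\qquad d'(x,x')=\min\{d(x,x'),\Lambda(x)+\Lambda(x')\}.$$
This is a metric because $\Lambda$ is nonnegative and 1-Lipschitz. For every nonempty facility set $S$,
$$d'(v,S)\ge\min\{d(v,S\setminus\{\bot\}),\Lambda(v)\}.$$

Put $H=\lfloor k-k/T\rfloor$ and $X_0=\mathcal V$. Round $t=0,\dots,H-1$ proceeds as follows.

1. Put each site of $X_t$ into $U_t$ independently with probability $T^2/(k-t)$.
2. Set $y_\bot=1$, and $y_u=1/T^2$ for $u\in U_t$.
3. Assign each $v\in J'$ fractionally to $N(v)\cap U_t$ as far as $y$ allows, and assign the remainder to $\bot$.
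4. Sample $S$ by Lemma 7 in the metric $d'$. Give component $t+1$ to $S_t=S\setminus\{\bot\}$, and put $X_{t+1}=X_t\setminus S_t$.

In every round $k-t-1\ge k/T$. Given the earlier rounds, a site of $X_t$ enters $S_t$ with probability $1/(k-t)$. By induction,
$$\Pr[u\in X_t]=\frac{k-t}k,\qquad \Pr[u\in U_t]=\frac{T^2}k,\qquad \Pr[u\in S_t]=\frac1k.$$
For distinct sites,
$$\Pr[u,u'\in S_t]\le\Big(\frac{T^2}{k-t}\Big)^2\frac1{T^2}\le\frac{T^4}{k^2}.\tag{6}$$
Summing over $t$ proves the first assertion.

Fix $v\in J'$ and put $Z_t=|N(v)\cap X_t|/(k-t)$. Then $Z_0=1$ and
$$Z_{t+1}-Z_t=\frac{Z_t-|N(v)\cap S_t|}{k-t-1}.$$
The conditional mean of $|N(v)\cap S_t|$ is $Z_t$, so $Z$ is a martingale. By (6), $\mathbb E|N(v)\cap S_t|^2\le1+T^4\le2T^4$. Martingale increments are orthogonal, so
$$\operatorname{Var}Z_t\le k\cdot2T^4\cdot(T/k)^2\le1/T^2.$$

The sampled mass $W_t=|N(v)\cap U_t|/T^2$ has conditional mean $Z_t$ and conditional variance at most $Z_t/T^2$. Thus $\mathbb EW_t=1$ and $\operatorname{Var}W_t\le2/T^2$. The expected amount that $v$ assigns to $\bot$ is therefore
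$$\mathbb E\max\{0,1-W_t\}=\tfrac12\,\mathbb E|W_t-1|\le1/T.$$

So the expected fractional cost of $v$ in one round is at most $L(v)/k+\Lambda(v)/T$. Lemma 7 multiplies the total over $J'$ by at most $\beta'\le2$. Each of the $k-H\le2k/T$ remaining components costs $v$ exactly $\Lambda(v)$. Adding these terms proves the second assertion. □

### 5.3. Nearly Complete Clusters

The error in Lemma 8 is small only if $R(v)$ is not much larger than the average distance $C(v)=L(v)/k$. Put $\alpha(v)=R(v)/C(v)$, with $\alpha(v)=1$ if $R(v)=0$. By (5),
$$k\Lambda(v)\le7\alpha(v)L(v)/\varepsilon.\tag{7}$$

Fix an integer $T\ge\varepsilon^{-4}$ with $k\ge2T^8$. Call a client *tight* if $\alpha(v)>T$, and *ordinary* otherwise. Let $\chi$ be given by Lemma 8, with $J'$ the set of ordinary clients.

Scan the tight clients in nondecreasing order of $C$. If an earlier *center* lies within $8C(v)$ of $v$, attach $v$ to it. Otherwise make $v$ a center, attached to itself.

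By Markov's inequality, at least $3k/4$ sites lie within $4C(s)$ of a center $s$. For distinct centers $s,s'$ these two sets are disjoint, and both lie within $\frac32d(s,s')$ of either center. Hence
$$\max\{R(s),R(s')\}\le\tfrac32d(s,s').\tag{8}$$

The *zone* of $s$ is $P_s=\{u\in\mathcal V:d(s,u)<\varepsilon R(s)\}$. It is contained in $N(s)$, and zones are disjoint by (8). The set $A_s=N(s)\setminus P_s$ satisfies
$$|A_s|\le\frac{L(s)}{\varepsilon R(s)}=\frac k{\varepsilon\alpha(s)}\le\frac k{\varepsilon T}.\tag{9}$$

We build an allocation $\psi$ in which each zone omits the components that it expects to find in $A_s$.

1. Give each site a *label*. The label is $\chi(u)$ if this is defined and $u$ is in no zone. Otherwise it is an independent, uniformly random component.
2. For each center $s$, let $Q_s$ consist of the labels of $A_s$, completed to size $|A_s|$ with the lowest-numbered other components.
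3. Give the components outside $Q_s$ bijectively to $P_s$. Give every site outside the zones its label.

Two distinct sites have equal labels with probability at most $(T^4+1)/k\le2T^4/k$.

**Lemma 9.** *(a) Every ordinary client satisfies, in every outcome,*
$$\mathrm{tr}_\psi(v)\le(1+4\varepsilon)\,\mathrm{tr}_\chi(v)+\frac{2k\Lambda(v)}{\varepsilon T}.$$
*(b) Every tight client satisfies*
$$\mathbb E\,\mathrm{tr}_\psi(v)\le\Big(1+22\varepsilon+56\varepsilon^{-3}\min\{1,T^4/\alpha(v)\}\Big)L(v).$$

PROOF. (a) If no zone has a site within $\Lambda(v)$ of $v$, the truncated cost does not increase. Otherwise some center $s'$ satisfies
$$d(v,s')\le\Lambda(v)+\varepsilon R(s')\le\Lambda(v)+\varepsilon\big(R(v)+d(v,s')\big),$$
so $d(v,s')\le2\Lambda(v)$. Let $s$ be the center nearest to $v$. Then $R(s)\le3\Lambda(v)$. Since $s$ is tight, $L(s)\le3k\Lambda(v)/T$.

By (9), the components of $Q_s$ contribute at most $k\Lambda(v)/(\varepsilon T)$ in total. Any other component $c$ has a holder $w_c\in P_s$ under $\psi$. We need only consider the case $d_\chi(v,c)<\Lambda(v)$. Let $u_c$ be a nearest holder under $\chi$.

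- If $u_c$ is in no zone, it keeps $c$.
- If $u_c\in P_s$, then $d(v,w_c)\le d(v,u_c)+d(s,u_c)+d(s,w_c)$.
- If $u_c\in P_{s'}$ with $s'\ne s$, then $d(s,s')\le2d(v,s')$, and (8) gives $R(s')\le3d(v,s')$. Thus $d(v,u_c)\ge(1-3\varepsilon)d(v,s')\ge(1-3\varepsilon)d(v,s)$. It follows that $d(v,w_c)\le(1+4\varepsilon)d(v,u_c)+d(s,w_c)$.

The sites $u_c$ are distinct, as are the sites $w_c$. The additive terms therefore sum to at most $2L(s)\le k\Lambda(v)/(\varepsilon T)$.

(b) Let $v$ be attached to $s$. Then $C(s)\le C(v)$ and $d(v,s)\le8R(v)/T$. Consequently
$$R(s)\ge R(v)/2,\qquad \alpha(s)\ge\alpha(v)/2,\qquad d(v,s)\le\varepsilon R(s).$$
Sites of $N(s)\setminus N(v)$ are within $(1+\varepsilon)R(s)$ of $v$. The equally many sites of $N(v)\setminus N(s)$ are at distance at least $(1-\varepsilon)R(s)$ from $v$. Hence
$$\sum_{u\in N(s)}d(v,u)\le(1+3\varepsilon)L(v).\tag{10}$$

Call $u\in A_s$ *bad* if another site of $A_s$ has the same label, or if $u$ lies in a zone $P_{s'}$ and its label belongs to $Q_{s'}$.

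If $u$ is not bad, its label is held within $(1+4\varepsilon)d(v,u)$ of $v$. This is clear when $u$ is in no zone. When $u\in P_{s'}$, we have $s'\neq s$, and (8) gives
$$d(s,s')\le\varepsilon R(s)+d(v,u)+\varepsilon R(s')\le d(v,u)+3\varepsilon d(s,s').$$
So $R(s')\le2d(v,u)$. The label is held in $P_{s'}$, hence within $2\varepsilon R(s')\le4\varepsilon d(v,u)$ of $u$.

The components held in $P_s$ and the labels of the non-bad sites of $A_s$ are all distinct. By (10), they cost at most $(1+4\varepsilon)(1+3\varepsilon)L(v)\le(1+8\varepsilon)L(v)$. There remains one component for each bad site, and each costs at most $\Lambda(v)$.

By (9), $|A_s|\le2k/(\varepsilon\alpha(v))$. So a given $u\in A_s$ shares its label with another site of $A_s$ with probability at most
$$\min\{1,\,2T^4|A_s|/k\}\le\tfrac4\varepsilon\min\{1,T^4/\alpha(v)\}.$$
If $u\in P_{s'}$, its label is uniform and independent of $Q_{s'}$, because $u\notin A_{s'}$. It then belongs to $Q_{s'}$ with probability at most $1/(\varepsilon T)\le\varepsilon^3$.

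Finally, (7) gives $|A_s|\Lambda(v)\le14\varepsilon^{-2}L(v)$. Multiplying this by the sum of the two probabilities proves (b). □

### 5.4. The Complete Algorithm

The remaining errors are large only for clients whose ratio $\alpha(v)$ is near the range $[T,T^4]$. We choose $T$ so that such clients carry little of LB. Define
$$\omega_T(v)=\begin{cases}\alpha(v)/T&\text{if }\alpha(v)\le T,\\ \min\{1,T^4/\alpha(v)\}&\text{otherwise.}\end{cases}$$
Let $I=\varepsilon^{-4}$, $T_1=\varepsilon^{-4}$ and $T_{j+1}=T_j^5$. Assume $k\ge2T_I^8$.

**Algorithm 2.**

1. Choose $T\in\{T_1,\dots,T_I\}$ minimizing $\sum_v\omega_T(v)L(v)$.
2. Compute $\chi$ by Lemma 8 for the ordinary clients.
3. Compute $\psi$ as in Section 5.3.
4. Return the allocation $\varphi$ given by Lemma 5.

**Theorem 10.** *For every $\varepsilon>0$ there are a constant $k_0(\varepsilon)$ and a randomized polynomial-time algorithm with the following property. On every metric instance of the client version with $k\ge k_0(\varepsilon)$, and in particular of $k$-CMSP, it returns an allocation of expected cost at most $(1+2/e+\varepsilon)\,\mathrm{LB}$.*

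PROOF. Fix a client $v$ and sum $\omega_{T_j}(v)$ over $j$.

- The indices with $T_j\ge\alpha(v)$ contribute at most 2, by comparison with a geometric series.
- The largest index with $T_j<\alpha(v)$ contributes at most 1.
- Each earlier index contributes at most $T_j^4/T_{j+1}=1/T_j$, and these terms sum to at most 1.

The total is at most 4, so step 1 ensures $\sum_v\omega_T(v)L(v)\le4\varepsilon^4\,\mathrm{LB}$.

By Lemma 8, Lemma 9(a) and (7), the expected truncated cost of the ordinary clients under $\psi$ is at most
$$\sum_{v\text{ ordinary}}\Big((1+4\varepsilon)\beta'L(v)+\frac{3k\Lambda(v)}{\varepsilon T}\Big)\le\sum_{v\text{ ordinary}}\big(\beta+9\varepsilon+21\varepsilon^{-2}\omega_T(v)\big)L(v).$$
Adding Lemma 9(b) gives
$$\mathbb E\sum_{v\in J}\mathrm{tr}_\psi(v)\le(\beta+22\varepsilon)\mathrm{LB}+56\varepsilon^{-3}\sum_v\omega_T(v)L(v)\le(\beta+246\varepsilon)\mathrm{LB}.$$
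By Lemma 5, $\mathbb E\,\mathrm{cost}(\varphi)\le(1+3\varepsilon)(\beta+246\varepsilon)\mathrm{LB}$. Rescaling $\varepsilon$ proves the bound. The algorithm calls Lemma 7 at most $k\le n$ times, and its other steps are polynomial. □

**Corollary 11.** *There are an absolute constant $c>0$ and a randomized polynomial-time algorithm whose expected cost is at most $(2-c)\,\mathrm{LB}$ on every metric $k$-CMSP instance, with $k\ge2$ part of the input.*

PROOF. Let $K=k_0(1/5)$. For $k\ge K$, Theorem 10 gives a ratio below $1.94$. For $k<K$, Theorem 4 with $\varepsilon=1/(8K)$ gives a ratio of at most $2-1/(8K)$. □

## 6. Summary and Conclusions

For metric $k$-CMSP, we have replaced the ratios $\frac32k-\frac52$ and 3 by a ratio below 2 for every $k$, and by $1+2/e+\varepsilon$ for large $k$. Both guarantees hold against the fractional bound of [1]. The second constant is optimal for the client version unless P = NP.

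Two questions remain open. For $k$-CMSP with large $k$, the best possible ratio lies between $1+1/e$ and $1+2/e$, and we have not determined it. Also, the constant $c$ in Corollary 11 is very small, so a substantial improvement on 2 for moderate $k$ would need a further idea.

## References

[1] J. Leblet, Z. Li, G. Simon, and D. Yuan, "Optimal network locality in distributed virtualized data-centers," *Computer Communications*, vol. 34, no. 16, pp. 1968–1979, 2011.

[2] B.-J. Ko and D. Rubenstein, "Distributed self-stabilizing placement of replicated resources in emerging networks," *IEEE/ACM Transactions on Networking*, vol. 13, no. 3, 2005.

[3] R. Gopalakrishnan, D. Kanoulas, N. N. Karuturi, C. Pandu Rangan, R. Rajaraman, and R. Sundaram, "Cache me if you can: Capacitated selfish replication games," in *Proc. LATIN*, 2012. arXiv:1007.2694.

[4] S. R. Etesami and T. Başar, "Price of anarchy and an approximation algorithm for the binary-preference capacitated selfish replication game," *Automatica*, 2017. arXiv:1506.04047.

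[5] S. R. Etesami, "Optimal versus Nash equilibrium computation for networked resource allocation," arXiv:1404.3442.

[6] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *Journal of the ACM*, vol. 32, no. 1, 1985.

[7] I. Baev, R. Rajaraman, and C. Swamy, "Approximation algorithms for data placement problems," *SIAM Journal on Computing*, vol. 38, no. 4, 2008.

[8] S. R. Etesami, "An improved $(1+2e)$-approximation algorithm for metric data placement," arXiv:2611.13224, 2026.

[9] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang, "$k$-Clustering via iterative randomized rounding," arXiv:2604.06046, 2026.

[10] OpenAI, "The approximation threshold for metric $k$-median," preprint, github.com/openai/math, 2026.

[11] M. Hajiaghayi, M. Mahdian, and V. Mirrokni, "Metric facility location at the approximation threshold," arXiv:2611.35229, 2026.

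[12] U. Feige, "A threshold of $\ln n$ for approximating set cover," *Journal of the ACM*, vol. 45, no. 4, 1998.

[13] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan, "Approximating the domatic number," *SIAM Journal on Computing*, vol. 32, no. 1, pp. 172–195, 2002.

[14] S. Khot, R. J. Lipton, E. Markakis, and A. Mehta, "Inapproximability results for combinatorial auctions with submodular utility functions," in *Proc. WINE*, 2005.

[15] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, no. 3, 1998.

[16] R. Carr and S. Vempala, "Randomized metarounding," *Random Structures & Algorithms*, vol. 20, no. 3, 2002.
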